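# Learning Fourier-Sparse Set Functions with Discrete Random Coefficients

Claude

*Autonomous unpublished manuscript*

## Abstract

A set function on $n$ elements with $k$ non-zero coefficients in a non-orthogonal Fourier basis can be learnt from $O(nk)$ queries by the algorithm SSFT of Wendler et al. (2021), if the coefficients come from a continuous distribution. We determine how far this assumption can be relaxed when $k$ is polynomial in $n$. If no finite sum of atoms of the distribution is zero, SSFT succeeds almost surely. For every other distribution, the optimal number of queries is $n^{\Theta(\log\log k)}$, and polynomially many queries succeed with probability $e^{-\Omega(k)}$. For random signs we also find the leading constant: the optimal number of queries is
$$(1+o(1))\binom{n}{\lfloor\log_2\log_2k\rfloor}$$
whenever $\log_2\log_2 k$ stays away from the integers. The upper bound is attained by a new deterministic algorithm.

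## 1 Introduction

Valuations in auctions, preferences in recommender systems and objectives in sensor placement are all set functions $s:2^N\to\mathbb R$. Such a function has $2^n$ values, so learning it from few queries requires structure, such as sparsity in a Fourier basis. For the Walsh–Hadamard transform, $O(nk)$ queries recover every $k$-sparse function (Amrollahi et al. 2019).

Wendler et al. (2021) obtain the same bound for the non-orthogonal bases of Püschel and Wendler (2020), with one restriction. Their algorithm **SSFT** loses coefficients that cancel. They show that this almost never happens for independent continuous coefficients. To cope with cancellations they propose **SSFT+**, which first applies a random filter, and they name Rademacher coefficients (random signs) as a motivation.

It is classical that adversarial coefficients force about $n^{\log k}$ queries (Clausen et al. 1991; Roth and Benedek 1991). The hard examples need all $k$ coefficients to be tuned together, which random signs achieve with exponentially small probability. One may therefore hope that a better filter, or a better algorithm, handles random discrete coefficients with polynomially many queries. We show that none does, and we determine the true cost.

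**Contributions.** We allow an arbitrary Fourier support of size $k\le n^{O(1)}$ and independent random coefficients.

1. We classify all coefficient distributions (Theorem 1). If any algorithm handles a distribution with polynomially many queries, then **SSFT** already handles it. All other distributions cost $n^{\Theta(\log\log k)}$ queries.
2. We determine the query complexity in terms of the min-entropy $b$ of a coefficient and the failure probability, including the leading constant away from the jumps (Theorem 2). At constant failure probability, polynomially many queries suffice exactly when $b=\Omega(\log k)$.
3. We give the algorithm **SSFT-V** that attains these bounds. It also achieves the asymptotically optimal trade-off between queries and the codimension of the set of pathological coefficients (Corollary 2).

*The proofs are given in the appendix.*

## 2 Fourier Transforms and Cancellations

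We fix notation and recall how cancellations affect **SSFT**.

**Set functions.** The ground set is $N=\{1,\dots,n\}$, and $M_i=\{1,\dots,i\}$. Logarithms have base 2 unless indicated, and $\binom n{\le r}=\sum_{j\le r}\binom nj$.

**Fourier transform.** We work in model 4 of Püschel and Wendler (2020), where
$$s(A)=\sum_{B:\,A\cap B=\emptyset}\widehat s(B).$$
It is convenient to index coefficients by complements. Put $w(P)=\widehat s(N\setminus P)$. Then
$$s=Zw,\qquad\text{where } (Zu)(X)=\sum_{P\supseteq X}u(P).$$
The map $Z$ is triangular with unit diagonal, and hence invertible.

**Shifts and restrictions.** We call $P\cap M_i$ a *prefix* of $P$. For $A\subseteq N\setminus M_i$ and $C\subseteq M_i$, let
$$u_{A,i}(C)=\sum_{P:\ P\cap M_i=C,\ P\supseteq A}w(P).$$
These are the Fourier coefficients of $s$ after shifting by $A$ and restricting to $2^{M_i}$:
$$s(X\cup A)=(Zu_{A,i})(X)\qquad\text{for }X\subseteq M_i.\tag{1}$$

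**SSFT** computes $u_{\emptyset,0},\dots,u_{\emptyset,n}=w$ in turn and discards every prefix whose value is zero. If no non-empty set of non-zero coefficients sums to zero, it returns $\widehat s$ after $O(nk)$ queries (Wendler et al. 2021, Theorems 2 and 3).

**Example 1.** Let $w(\emptyset)=w(\{1,2\})=1$ and $w(\{1\})=w(\{2\})=-1$, with all other coefficients zero. Then $s(\{1,2\})=1$, and $s$ vanishes elsewhere. Both **SSFT** and **SSFT+** return zero. Random signs on this support produce this function with probability $1/16$.

**Other Fourier bases.** Complementing the queries turns model 4 into the Möbius (AND) basis, so all our results hold there too. Model 3 differs from the Möbius basis by fixed signs, which do not affect Theorem 2.

## 3 Learning Set Functions with Random Coefficients

**Problem 1 (Sparse FT with random coefficients).** An adversary fixes a family $\mathcal T\subseteq2^N$ with $|\mathcal T|\le k$. The coefficients $w(P)$, $P\in\mathcal T$, are then drawn independently, and all others are zero. Given $n$, $k$ and query access to $s$, compute $w$.

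Algorithms may be adaptive and randomized. We count the maximum number of queries in a run, and require the success probability for every $\mathcal T$. We study two optimal query counts.

- $Q_\mu(n,k)$: every coefficient has a given distribution $\mu$, and the success probability is $2/3$.
- $Q(n,k,b,\delta)$: the coefficients have arbitrary, possibly different distributions that give each real number probability at most $2^{-b}$, and the success probability is $1-\delta$. We say that such coefficients have *min-entropy at least $b$*.

Throughout, $d$ is a fixed positive integer.

**Definition 1.** A distribution $\mu$ on $\mathbb R\setminus\{0\}$ is *cancelling* if it has atoms $a_0,\dots,a_{q-1}$, $q\ge2$, not necessarily distinct, that sum to zero.

For example, every distribution on the non-zero integers that takes both signs is cancelling.

**Theorem 1.** Fix a distribution $\mu$ on $\mathbb R\setminus\{0\}$.

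(a) If $\mu$ is not cancelling, **SSFT** succeeds with probability one, and $Q_\mu(n,k)=O(nk)$.

(b) If $q$ atoms of $\mu$ sum to zero, then for $k\le n^d$ and $k\to\infty$,
$$n^{\log_q\log k-O(1)}\le Q_\mu(n,k)\le n^{\log\log k+O(1)}.$$
Moreover, for every constant $c$, an algorithm with $n^c$ queries succeeds with probability $e^{-\Omega(k)}$ on some support.

Our second result is sharp up to a factor $1+o(1)$, except near the jumps.

**Theorem 2.** Fix $\varepsilon>0$. For $k\le n^d$, $b\ge1$ and $0\le\delta\le1/2$, let
$$\lambda=\log\min\Big\{k,\ \frac{\log(k/\delta)}b\Big\},$$
with $\lambda=\log k$ if $\delta=0$. As $\lambda\to\infty$,
$$(1-o(1))\binom n{\lfloor\lambda-\varepsilon\rfloor}\le Q(n,k,b,\delta)\le(1+o(1))\binom n{\lfloor\lambda+\varepsilon\rfloor}.$$
For $b=1$, the lower bound holds for Rademacher coefficients.

Taking $b=1$ and $\delta=1/3$ gives the formula in the abstract.

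**Corollary 1.** Let $k=k(n)\le n^d$ and $b=b(n)\ge1$. Then $Q(n,k,b,1/3)$ is polynomially bounded in $n$ if and only if $b=\Omega(\log k)$.

### 3.1 A Lower Bound for All Algorithms

The adversary cannot choose the coefficients, but it can give them many chances to cancel. It fills the support with small gadgets that generalize Example 1 and places them at independent random positions. A gadget that receives the right coefficients becomes *silent*: a query sees it only by guessing its position.

**Theorem 3.** Let $\mu$ have non-zero atoms $a_0,\dots,a_{q-1}$ that sum to zero, each of mass at least $p$. Let $r\ge1$ with $q^r\le k\le 2^n$, and put
$$m=\lfloor k/q^r\rfloor,\qquad J=\binom{\lfloor(n-\lceil\log k\rceil)/(q-1)\rfloor}{r}.$$
For every algorithm with $Q<J$ queries, there is a support of size exactly $k$ on which its success probability is at most
$$\exp\Big(-m\,p^{q^r}\Big(1-\frac{Q+1}J\Big)\Big).$$

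This bound is already effective at moderate sizes. Take random signs, $n=2000$, $k=2^{14}$ and $r=3$. Then $6\cdot10^8$ queries succeed with probability below $2\%$, while $nk<3.3\cdot10^7$.

### 3.2 Sparse FT with Known Support

For the upper bound we need interpolation sets that are closed under taking subsets. Order sets by $X\prec Y$ if $\sum_{i\in X}2^i<\sum_{i\in Y}2^i$. Let $\chi_X(P)=1$ if $X\subseteq P$, and $\chi_X(P)=0$ otherwise.

**Definition 2.** A set $X$ is *standard* for $\mathcal S\subseteq2^N$ if $\chi_X$, as a function on $\mathcal S$, is not in the span of the $\chi_Y$ with $Y\prec X$. The family of standard sets is $\Delta(\mathcal S)$.

Put $\ell(A)=\min A-1$ for $A\ne\emptyset$, and $\ell(\emptyset)=n$. When $A$ is fixed we write $\ell=\ell(A)$. The prefixes of $\mathcal S$, and the *fibre* over a prefix $C$, are
$$\mathcal S|_\ell=\{P\cap M_\ell:P\in\mathcal S\},\qquad \mathcal S_C=\{P\in\mathcal S:P\cap M_\ell=C\}.$$
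Finally, let
$$\beta_A(\mathcal S)=\{C\in\mathcal S|_\ell:\ A\in\Delta(\mathcal S_C)\}.$$

The next lemma collects known facts about lexicographic standard monomials (Cerlienco and Mureddu 1995; Anstee, Rónyai, and Sali 2002).

**Lemma 1.**

(a) The $\chi_X$ with $X\in\Delta(\mathcal S)$ form a basis of $\mathbb R^{\mathcal S}$, so $|\Delta(\mathcal S)|=|\mathcal S|$. The family $\Delta(\mathcal S)$ is closed under subsets. It contains $\Delta(\mathcal S')$ for $\mathcal S'\subseteq\mathcal S$, and $\Delta(\mathcal S|_i)$ for every $i$.

(b) If $u\ne0$ is supported in $\mathcal S$, the first set $X$ with $(Zu)(X)\ne0$ is in $\Delta(\mathcal S)$.

(c) For $X\subseteq M_{\ell(A)}$, we have $X\cup A\in\Delta(\mathcal S)$ if and only if $X\in\Delta(\beta_A(\mathcal S))$.

(d) If $X\in\Delta(\mathcal S)$, some $\mathcal W\subseteq\mathcal S$ has $\Delta(\mathcal W)=2^X$.

By (a), a function $g$ supported in a known list $\mathcal L$ is determined by the values of $Zg$ on $\Delta(\mathcal L)$, and these values can be prescribed freely.

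### 3.3 Sparse FT with Unknown Support

A filter is paid for at every evaluation that **SSFT** makes. We instead interpolate on the prefixes seen so far, verify the result, and recurse when verification fails. Almost all verification queries are shared between the calls.

Write $u_A=u_{A,\ell(A)}$, so that $u_\emptyset=w$. We have $u_{A,0}(\emptyset)=s(A)$. For $1\le i\le\ell(A)$ and $C\subseteq M_{i-1}$,
$$u_{A,i}(C\cup\{i\})=u_{A\cup\{i\}}(C),\qquad u_{A,i}(C)=u_{A,i-1}(C)-u_{A\cup\{i\}}(C).\tag{2}$$

**Verification.** Fix integers $r\ge t\ge3$. For a list $\mathcal L\subseteq2^{M_\ell}$, let $\mathcal Q(A,\mathcal L)$ consist of all $X\subseteq M_\ell$ that satisfy at least one of the following:

1. $|X|+|A|\le r$;
2. $|X\setminus(D_1\cup D_2\cup D_3)|\le t$ for some $D_1,D_2,D_3\in\Delta(\mathcal L)\cup\{\emptyset\}$.

This family is closed under subsets and contains $\Delta(\mathcal L)\cup\{\emptyset\}$. The first condition finds cancellations among unseen prefixes. The second finds those that involve many known prefixes.

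**Algorithm.** **SSFT-V** (verified SSFT) returns $\mathrm{Solve}(\emptyset,\emptyset)$.

> **$\mathrm{Solve}(A,\mathcal L)$**
>
> 1. Query $s(X\cup A)$ for all $X\in\mathcal Q(A,\mathcal L)$.
> 2. Find $g$ supported in $\mathcal L$ with $(Zg)(X)=s(X\cup A)$ for all $X\in\Delta(\mathcal L)$.
> 3. If this equation holds for all $X\in\mathcal Q(A,\mathcal L)$, *accept* and return $g$.
> 4. Set $v_0(\emptyset)\gets s(A)$.
> 5. For $i=1,\dots,\ell(A)$:
>    - $y\gets\mathrm{Solve}\big(A\cup\{i\},\ \mathcal L|_{i-1}\cup\operatorname{supp}v_{i-1}\big)$;
>    - for $C\subseteq M_{i-1}$, set $v_i(C\cup\{i\})\gets y(C)$ and $v_i(C)\gets v_{i-1}(C)-y(C)$.
> 6. Return $v_{\ell(A)}$.

Functions are stored sparsely, and no query is repeated. The algorithm gives up before using a list with more than $k$ members or making more than $nk+1$ calls.

**Complexity.** Over all calls, the first condition only produces query sets of size at most $r$. The second produces at most $k^3\binom n{\le t}$ sets per call. Thus the number of queries is at most
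$$\binom n{\le r}+(nk+1)\,k^3\binom n{\le t}.\tag{3}$$
The number of arithmetic operations is at most (3) times a polynomial in $n$ and $k$. We will take $t=r-4d-2$, which makes the second term negligible.

**Analysis.** With $H$ the binary entropy function, put
$$\eta=2^{-t/3},\qquad\theta=1-3\eta-\frac{H(\eta)}b,$$
$$\sigma=\lfloor(r-t)\log(r+2)\rfloor+1,\qquad\kappa=\frac\sigma{t+1-\sigma}.$$

**Theorem 4.** Let the coefficients be independent with min-entropy at least $b>0$. Assume $\sigma\le t$ and $\theta>0$. On every support, **SSFT-V** fails with probability at most
$$(r+1)\varphi+\varphi^2,\qquad\text{where }\varphi=k^{1+\kappa}\,2^{-\theta b2^{r+1}}.$$
If $k<(1-\eta)2^{r+1}$, it never fails.

If $r\to\infty$ with $r-t$ fixed and $b$ bounded away from zero, then $\kappa\to0$ and $\theta\to1$. A failure then requires nearly $2^{r+1}$ independent linear equations, and it has only $k^{1+o(1)}$ places to occur at this minimal cost. Both estimates must be sharp for Theorem 2: a loss of a factor two in either exponent would raise $r$ by one.

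The same analysis quantifies how far the pathological set can be shrunk.

**Corollary 2.** Let $r\to\infty$ and $2^{r+1}\le k\le n^d$. With $(1+o(1))\binom nr$ queries, **SSFT-V** fails on each support only inside a finite union of subspaces of codimension at least $(1-o(1))2^{r+1}$. Conversely, every deterministic algorithm with fewer than $\binom n{r+1}$ queries has a support of size $2^{r+1}$ on which it fails at all but at most one point of a line.

## 4 Related Work

**Fourier-sparse learning.** Chakrabarty and Huang (2012) reconstruct coverage functions, where positivity excludes cancellations. Wendler et al. (2021) extend this approach to signed coefficients, and Theorem 1(a) is a direct consequence of their analysis. Kang et al. (2024) give a non-adaptive algorithm for random supports. Erginbas et al. (2026) learn arbitrary supports of degree $D$ with $O(kD\log(n/D))$ queries under a non-cancellation assumption, and prove a lower bound that is smaller by a factor $\log k$. We are not aware of an earlier superpolynomial lower bound for independent random coefficients.

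**Worst-case interpolation.** For $k$-sparse polynomials over $\mathrm{GF}(2)$, a Hamming ball of radius $\lfloor\log k\rfloor$ is an optimal zero test, and radius $\lfloor\log k\rfloor+1$ suffices for interpolation (Clausen et al. 1991; Roth and Benedek 1991). The case $\delta=0$ of Theorem 2 is the real, adaptive version of this problem, and we claim no priority for it. Our gadget for $q=2$ is the signed form of their hard example. For larger $q$ it uses the familiar orthogonal array defined by a modular sum. Schapire and Sellie (1996) learn sparse polynomials in polynomial time when counterexamples are supplied. Our verification step has to find discrepancies itself.

**Techniques.** Interpolation on standard monomials goes back to Möller and Buchberger (1982). Bounding a rank by counting the divisors of a leading monomial is the idea behind the order bound in coding theory (Feng and Rao 1993). Tree exploration guided by zero tests is used for the ordinary sparse Fourier transform by Kapralov, Velingker, and Zandieh (2019) and Bringmann et al. (2021). We also use the subspace bound of Odlyzko (1988), an inequality of Talagrand (1995), and Shearer's inequality (Chung et al. 1986).

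## 5 Conclusion

For identically distributed coefficients on an arbitrary support, **SSFT** covers every distribution that can be handled with polynomially many queries. Beyond these distributions the cost is $n^{\Theta(\log\log k)}$, and **SSFT-V** attains the optimal leading constant for random signs. We have not determined the transition in Theorem 2 when $\lambda$ approaches an integer. For cancelling distributions without a pair of opposite atoms, the constant in front of $\log\log k$ also remains open.

# Appendix

## A Silent Gadgets

**Proof of Theorem 3.** It suffices to prove the bound for a random support.

*The support.* Reserve a set $N_0$ of $\lceil\log k\rceil$ elements, and call its subsets *tags*. From the other elements form $\lfloor(n-|N_0|)/(q-1)\rfloor$ disjoint blocks of size $q-1$. Label the elements of each block $1,\dots,q-1$.

A *position* is a set $R$ of $r$ blocks, so there are $J$ positions. Let $\Gamma(R)$ consist of the $q^r$ sets that contain at most one element from each block of $R$, and nothing else. For $Y\in\Gamma(R)$, let $c(Y)$ be the sum of its labels modulo $q$.

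Fix distinct tags $L_1,\dots,L_m$, and choose independent uniform positions $R_1,\dots,R_m$. Gadget $i$ is $\{L_i\cup Y:Y\in\Gamma(R_i)\}$. The support $\mathcal T$ consists of these disjoint gadgets and $k-mq^r$ further fixed tags. At most $k$ tags are needed, and $|\mathcal T|=k$.

*Silence.* Call gadget $i$ *silent* if $w(L_i\cup Y)=a_{c(Y)}$ for all $Y\in\Gamma(R_i)$. This has a probability $p_0\ge p^{q^r}$ that does not depend on $R_i$. Hence the set $I$ of silent gadgets is independent of the positions, and $|I|$ is binomial with parameters $m$ and $p_0$.

A silent gadget $i$ contributes zero to $s(A)$ unless the set of blocks met by $A$ is exactly $R_i$. Indeed, if $A$ meets a block outside $R_i$, no member of the gadget contains $A$. If $A$ misses a block of $R_i$, the members containing $A$ split into groups of $q$ that differ only in that block. The coefficients in each group sum to $a_0+\dots+a_{q-1}=0$.

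*Counting runs.* Condition on the algorithm's random choices, on $I$, and on all positions and coefficients outside the silent gadgets. The tuple $(R_i)_{i\in I}$ is still uniform. Its $J^{|I|}$ values give distinct functions $w$.

For $i\in I$, let $\tau_i\in\{1,\dots,Q,\infty\}$ be the index of the first query that meets exactly the blocks of $R_i$. The tuple $(\tau_i)_{i\in I}$ determines the run, by induction on the queries. The first $j-1$ answers determine the first $j$ queries. These determine $R_i$ whenever $\tau_i\le j$. The other silent gadgets contribute zero to query $j$, so its answer is determined too.

There are therefore at most $(Q+1)^{|I|}$ possible outputs. With $z=(Q+1)/J\le1$, the success probability is at most
$$\mathbb E\,z^{|I|}=(1-p_0(1-z))^m\le e^{-mp_0(1-z)}.\qquad\square$$

## B Standard Sets

**Proof of Lemma 1.** (a) The $\chi_X$ span $\mathbb R^{\mathcal S}$ because $Z$ is invertible. The standard sets select a basis greedily.

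Suppose $\chi_X=\sum_{Y\prec X}c_Y\chi_Y$ on $\mathcal S$, and let $F$ be disjoint from $X$. Multiplying by $\chi_F$ gives $\chi_{X\cup F}=\sum c_Y\chi_{Y\cup F}$, and $Y\cup F\prec X\cup F$. So supersets of non-standard sets are non-standard.

A linear relation on $\mathcal S$ also holds on $\mathcal S'\subseteq\mathcal S$, which gives $\Delta(\mathcal S')\subseteq\Delta(\mathcal S)$. The subsets of $M_i$ form an initial segment of $\prec$, and their functions $\chi_X(P)$ depend only on $P\cap M_i$. Hence $\Delta(\mathcal S|_i)=\Delta(\mathcal S)\cap2^{M_i}$.

(b) A relation $\chi_X=\sum_{Y\prec X}c_Y\chi_Y$ on $\mathcal S$ would give $(Zu)(X)=\sum c_Y(Zu)(Y)=0$.

(c) Write each set as $X'\cup A'$ with $X'\subseteq M_\ell$ and $A'\subseteq N\setminus M_\ell$. It precedes $X\cup A$ if and only if either $A'\prec A$, or $A'=A$ and $X'\prec X$.

The $\chi_{X'}$ span all functions of the prefix. Therefore the predecessors of the first kind span $U=\bigoplus_CU_C$, where $U_C\subseteq\mathbb R^{\mathcal S_C}$ is spanned by the $\chi_Y$ with $Y\prec A$. By definition, $\chi_A$ restricted to $\mathcal S_C$ lies outside $U_C$ exactly when $C\in\beta_A(\mathcal S)$. So, for a function $f$ of the prefix, $f\chi_A\in U$ if and only if $f$ vanishes on $\beta_A(\mathcal S)$.

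It follows that $X\cup A$ is non-standard if and only if some $\chi_X-\sum_{X'\prec X}c_{X'}\chi_{X'}$ vanishes on $\beta_A(\mathcal S)$. This is the claim.

(d) We use induction on $|X|$. For $X=\emptyset$, take any single member of $\mathcal S$. Otherwise let $i=\max X$. By (c) and induction, some $\mathcal W'\subseteq\beta_{\{i\}}(\mathcal S)$ has $\Delta(\mathcal W')=2^{X\setminus\{i\}}$.

A prefix belongs to $\beta_{\{i\}}(\mathcal S)$ exactly when its fibre has one member containing $i$ and one omitting $i$. Let $\mathcal W$ consist of one such pair for each $C\in\mathcal W'$. Then $|\mathcal W|=2^{|X|}$ and $\beta_{\{i\}}(\mathcal W)=\mathcal W'$. By (c), $X\in\Delta(\mathcal W)$. By (a), $\Delta(\mathcal W)=2^X$. $\square$

## C SSFT-V: Support Discovery

We describe the lists of a correct run without reference to the run. For every $A\subseteq N$, with $\ell=\ell(A)$, put
$$\mathcal L_A=\{C\subseteq M_\ell:\ u_{A',\ell}(C)\ne0\text{ for some }A'\subseteq N\setminus M_\ell,\ A'\prec A\},$$
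$$\mathcal E_A=\operatorname{supp}u_A\setminus\mathcal L_A.$$
Both families lie in $\mathcal T|_\ell$. Whether $C$ belongs to $\mathcal L_A$ depends only on the coefficients in the fibre $\mathcal T_C$.

Call $A$ *bad* if $\mathcal E_A\ne\emptyset$ and $\mathrm{Solve}(A,\mathcal L_A)$ accepts in line 3.

**Lemma 2.** We have $\mathcal E_A\subseteq\beta_A(\mathcal T)$ for every $A$. If no set is bad, **SSFT-V** returns $w$.

*Proof.* Let $C\in\mathcal E_A$, and let $w_C$ be the restriction of $w$ to $\mathcal T_C$. For $X'\subseteq M_\ell$ and $A'\subseteq N\setminus M_\ell$,
$$(Zw_C)(X'\cup A')=\chi_{X'}(C)\,u_{A',\ell}(C).$$
The first set at which this is non-zero is $A$. Lemma 1(b) gives $A\in\Delta(\mathcal T_C)$, which is the first claim.

Next we show that, for $1\le i\le\ell$,
$$\mathcal L_{A\cup\{i\}}=\mathcal L_A|_{i-1}\cup\operatorname{supp}u_{A,i-1}.\tag{4}$$
The subsets of $N\setminus M_{i-1}$ that precede $A\cup\{i\}$ are $A$ itself and the sets $A'\cup Y$ with $A'\subseteq N\setminus M_\ell$, $A'\prec A$ and $Y\subseteq M_\ell\setminus M_{i-1}$. For the latter sets,
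$$u_{A'\cup Y,i-1}(C)=\sum_{Y\subseteq Y'\subseteq M_\ell\setminus M_{i-1}}u_{A',\ell}(C\cup Y').$$
By invertibility of $Z$, this vanishes for all $Y$ if and only if $u_{A',\ell}$ vanishes on all extensions of $C$. This proves (4).

Now assume that no set is bad. We show by induction on $\ell(A)$ that $\mathrm{Solve}(A,\mathcal L_A)$ returns $u_A$, and that each nested call has the form $\mathrm{Solve}(A',\mathcal L_{A'})$.

If $\mathcal E_A=\emptyset$, then $g=u_A$ by (1) and Lemma 1(a), and the call accepts. Otherwise the call does not accept, since $A$ is not bad. In that case $v_0=u_{A,0}$. If $v_{i-1}=u_{A,i-1}$, the next call receives the list $\mathcal L_{A\cup\{i\}}$ by (4). It returns $u_{A\cup\{i\}}$ by induction, and (2) gives $v_i=u_{A,i}$.

Since $\mathcal L_\emptyset=\emptyset$, the outer call returns $w$. It remains to check that the algorithm does not give up. Each list has at most $k$ members. A call recurses only if $\mathcal E_A\ne\emptyset$, and then $A\in\Delta(\mathcal T)$ by the first claim. No set $A$ is called twice, so at most $k$ calls recurse. Hence there are at most $nk+1$ calls. $\square$

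## D SSFT-V: Pathological Coefficients

We attach a witness to every bad set, bound the probability of each witness, and count the witnesses. For $x\ge t+1$, put
$$e(x)=\min\{\eta2^x,\ (x+1)^{x-t-1}\}.$$

### D.1 Witnesses

We use the following case of Talagrand (1995, Theorem 3.1.1). Let $\mathbb P$ be the uniform measure on $\{0,1\}^x$, and let $\mathcal D\subseteq\{0,1\}^x$ be non-empty. Define
$$f(y)=\min_{y^1,y^2\in\mathcal D}\big|\{i:y_i\notin\{y^1_i,y^2_i\}\}\big|.$$
Then $\mathbb P(f\ge z)\le2^{-z}\,\mathbb P(\mathcal D)^{-2}$.

**Lemma 3.** Let $X\subseteq M_{\ell(A)}$ lie outside $\mathcal Q(A,\mathcal L)$, and let $x=|X|$. Then $x\ge t+1$, $x+|A|\ge r+1$, and $|\Delta(\mathcal L)\cap2^X|\le e(x)$.

*Proof.* The first two inequalities follow from the definition of $\mathcal Q$. Let $\mathcal D=\Delta(\mathcal L)\cap2^X$, and assume it is non-empty. Each member has at most $x-t-1$ elements, so $|\mathcal D|\le(x+1)^{x-t-1}$.

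Identify $2^X$ with $\{0,1\}^x$. Any $D_1,D_2,D_3\in\mathcal D$ leave at least $t+1$ elements of $X$ uncovered. These elements lie in $X\setminus D_3$ and in neither $D_1$ nor $D_2$. Thus $f(X\setminus D_3)\ge t+1$ for all $D_3\in\mathcal D$. Talagrand's inequality gives $\mathbb P(\mathcal D)\le2^{-t-1}\mathbb P(\mathcal D)^{-2}$, so $\mathbb P(\mathcal D)\le\eta$. $\square$

**Definition 3.** A pair $(A,X)$ with $X\subseteq M_{\ell(A)}$ is a *witness* if $|X|\ge t+1$, $|X|+|A|\ge r+1$, and some $\mathcal W\subseteq\mathcal T|_\ell$ satisfies
$$\Delta(\mathcal W)=2^X,\qquad|\mathcal W\setminus\beta_A(\mathcal T)|\le e(|X|).$$
Its *size* is $|X|+|A|$.

Being a witness depends only on $\mathcal T$. For each witness we fix one such $\mathcal W$ before the coefficients are drawn, and put $\mathcal W_0=\mathcal W\cap\beta_A(\mathcal T)$.

Let $F(A,X)$ be the event that $X$ is inclusion-minimal outside $\mathcal Q(A,\mathcal L_A)$ and that $\mathrm{Solve}(A,\mathcal L_A)$ accepts.

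**Lemma 4.** If $A$ is bad, then $F(A,X)$ occurs for some witness $(A,X)$.

*Proof.* Let $g$ be the accepted function, and write $\mathcal Q=\mathcal Q(A,\mathcal L_A)$. The difference $h=u_A-g$ is non-zero and supported in $\mathcal L_A\cup\mathcal E_A$. Also, $Zh$ vanishes on $\mathcal Q$. By Lemma 1(b), some standard set of $\mathcal L_A\cup\mathcal E_A$ lies outside $\mathcal Q$. Let $X$ be a minimal subset of it outside $\mathcal Q$. Then $X$ is standard too.

By Lemma 1(d), some $\mathcal W'\subseteq\mathcal L_A\cup\mathcal E_A$ has $\Delta(\mathcal W')=2^X$. Lemmas 1(a) and 3 give
$$|\mathcal W'\cap\mathcal L_A|=|\Delta(\mathcal W'\cap\mathcal L_A)|\le|\Delta(\mathcal L_A)\cap2^X|\le e(|X|).$$
The other members of $\mathcal W'$ lie in $\mathcal E_A\subseteq\beta_A(\mathcal T)$. Together with the size bounds in Lemma 3, this shows that $(A,X)$ is a witness. $\square$

### D.2 The Probability of a Witness

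**Lemma 5.** A witness $(A,X)$ of size $R$ satisfies $\Pr[F(A,X)]\le2^{-\theta b2^R}$.

*Proof.* Put $x=|X|$ and $j=|A|$. Condition on all coefficients outside the fibres over $\mathcal W_0$. This fixes $\mathcal L_A\setminus\mathcal W_0$ and the values of $u_A$ outside $\mathcal W_0$. The remaining coefficients, which we call *free*, keep their independent distributions.

*Possible lists.* On $F(A,X)$, the family $\mathcal V=\mathcal L_A\cap\mathcal W_0$ satisfies $\Delta(\mathcal V)\subseteq\Delta(\mathcal L_A)\cap2^X$. So $|\mathcal V|\le\eta2^x$ by Lemma 3. Since $|\mathcal W_0|\le2^x$ and $\eta\le1/2$, at most $2^{H(\eta)2^x}$ values of $\mathcal L_A$ are compatible with $F(A,X)$.

Fix one such value $\mathcal L$. Put $\mathcal Q=\mathcal Q(A,\mathcal L)$ and $\mathcal G=\mathcal W_0\setminus\mathcal L$. Then $X$ is minimal outside $\mathcal Q$, and $|\mathcal G|\ge(1-2\eta)2^x$. We bound the probability of $F(A,X)\cap\{\mathcal L_A=\mathcal L\}$, with no further conditioning.

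*Equations.* On this event the members of $\mathcal G$ are not in $\mathcal L_A$. Every proper subset of $A$ precedes $A$, so
$$u_{A',\ell}(C)=0\qquad\text{for }C\in\mathcal G,\ A'\subsetneq A.\tag{5}$$
Let $z_C=(\chi_Y(C))_{Y\in\mathcal Q}$. By (1), acceptance implies
$$\sum_{C\notin\mathcal L}u_A(C)\,z_C\in\operatorname{span}\{z_C:C\in\mathcal L\}.\tag{6}$$
The terms on the left with $C\notin\mathcal G$ are fixed. Thus (6) is a fixed affine system in the values $u_A(C)$, $C\in\mathcal G$. Its rank $\rho$ satisfies
$$\rho\ge\dim\operatorname{span}\{z_C:C\in\mathcal L\cup\mathcal W_0\}-|\mathcal L|.$$

*Rank.* Consider the matrix with columns $z_C$, $C\in\mathcal L\cup\mathcal W$. Every set in $\Delta(\mathcal L)\cup(2^X\setminus\{X\})$ belongs to $\mathcal Q$ and is standard for $\mathcal L\cup\mathcal W$. The corresponding rows are therefore independent. By Lemma 3, there are at least $|\mathcal L|+2^x-1-\eta2^x$ of them. Passing to the columns in $\mathcal L\cup\mathcal W_0$ deletes at most $\eta2^x$ columns. Since $\eta2^x\ge1$,
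$$\rho\ge(1-2\eta)2^x-1\ge(1-3\eta)2^x.$$

The quantities $u_{A',\ell}(C)$, for $C\in\mathcal G$ and $A'\subseteq A$, are linearly independent forms in the free coefficients. Indeed, different fibres are disjoint, and $2^A\subseteq\Delta(\mathcal T_C)$ for each $C\in\mathcal G$. Systems (5) and (6) involve disjoint sets of these forms. Their joint rank is thus
$$(2^j-1)|\mathcal G|+\rho\ge(1-3\eta)2^R.\tag{7}$$

*Probability.* A consistent affine system of rank $z$ determines $z$ variables as functions of the others. By independence, it holds with probability at most $2^{-bz}$; this is Odlyzko's argument. Summing over $\mathcal L$ gives
$$\Pr[F(A,X)]\le2^{H(\eta)2^x-b(1-3\eta)2^R}\le2^{-\theta b2^R}.\qquad\square$$

### D.3 The Number of Witnesses

**Lemma 6.** There are at most $k^2$ witnesses, and the size $R$ of each satisfies $(1-\eta)2^R\le k$. If $\sigma\le t$, at most $(r+1)k^{1+\kappa}$ witnesses have size $r+1$.

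*Proof.* For a witness $(A,X)$ we have $|\mathcal W_0|\ge(1-\eta)2^{|X|}>0$. Hence $A\in\Delta(\mathcal T)$. Also $X\in\Delta(\mathcal T|_\ell)\subseteq\Delta(\mathcal T)$. This gives the bound $k^2$. By Lemma 1(a), each fibre over $\mathcal W_0$ has at least $2^{|A|}$ members, so $k\ge(1-\eta)2^R$.

For the last claim, fix $A$ with $x=r+1-|A|\ge t+1$. Let $k_A=|\beta_A(\mathcal T)|\le k$, and let $\mathcal F$ be the family of $x$-sets $X$ for which $(A,X)$ is a witness.

For $X\in\mathcal F$, the family $\Delta(\mathcal W_0)\subseteq2^X$ is closed under subsets. The number of subsets of $X$ that it omits is at most
$$e(x)\le(r+2)^{r-t}<2^\sigma.$$
If it omitted a set of size $x-\sigma$, it would omit all $2^\sigma$ supersets of that set within $X$. So every $(x-\sigma)$-subset of $X$ lies in $\Delta(\mathcal W_0)\subseteq\Delta(\beta_A(\mathcal T))$, a family of size $k_A$.

Write the members of $\mathcal F$ as increasing $x$-tuples, and put $y=x-\sigma\ge1$. Each projection onto $y$ coordinates takes at most $k_A$ values. Shearer's inequality bounds $|\mathcal F|^{\binom{x-1}{y-1}}$ by the product of the sizes of these $\binom xy$ projections. Hence
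$$|\mathcal F|\le k_A^{x/y}\le k_A\,k^\kappa.$$

Finally, fix $j$. By Lemma 1(c), the map $(A,Y)\mapsto A\cup Y$ sends pairs with $|A|=j$ and $Y\in\Delta(\beta_A(\mathcal T))$ into $\Delta(\mathcal T)$. It is injective, since $A$ consists of the $j$ largest elements of the image. Thus $\sum_{|A|=j}k_A\le k$. Summing over $0\le j\le r$ completes the proof. $\square$

**Proof of Theorem 4.** By Lemmas 2 and 4, failure implies $F(A,X)$ for some witness. By Lemmas 5 and 6, witnesses of size $r+1$ contribute at most $(r+1)\varphi$ to the failure probability. Larger witnesses contribute at most $k^22^{-\theta b2^{r+2}}\le\varphi^2$. If $k<(1-\eta)2^{r+1}$, there are no witnesses. $\square$

## E Query Complexity

In all upper bounds we take $t=r-4d-2$. Suppose $k\le n^d$, $n\to\infty$ and $r=O(\log n)$. Then
$$\binom n{\le r}=(1+o(1))\binom nr,\qquad\binom n{\le t}=O\big((r/n)^{4d+2}\big)\binom nr.$$
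Since $(nk+1)k^3\le2n^{4d+1}$, the query bound (3) is $(1+o(1))\binom nr$.

Moreover, $\sigma=O(\log r)$. If $r\to\infty$ and $b$ is bounded away from zero, the hypotheses of Theorem 4 eventually hold, $\eta,\kappa\to0$, and $\theta\to1$.

**Proof of Theorem 1.** (a) Write $\mu$ as a mixture of an atomic and an atomless distribution, and condition on the component from which each coefficient is drawn. Fix a non-empty subfamily of $\mathcal T$. If all its coefficients are atoms, their sum is non-zero by assumption. Otherwise the sum has an independent atomless summand, so it vanishes with probability zero. There are finitely many subfamilies, and the guarantee for **SSFT** in Section 2 applies.

(b) Let $p$ be the least mass of the $q$ atoms. They include both signs, so $p\le1/2$. Choose the largest $r$ with $q^r\log(1/p)\le\frac12\log k$. Then
$$r=\log_q\log k-O(1),\qquad m\,p^{q^r}\ge\frac{\sqrt k}{\log k}\to\infty.$$
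Theorem 3 gives $Q_\mu(n,k)+1\ge(1-o(1))J$. Since $r=O(\log\log n)$, we have $J\ge(\Omega(n)/r)^r=n^{r-o(1)}$. This is the lower bound.

For an algorithm with $n^c$ queries, take the constant $r=\lceil c\rceil+1$ instead. Then $J=\Omega(n^{c+1})$ and $mp^{q^r}=\Omega(k)$. Theorem 3 bounds the success probability by $e^{-\Omega(k)}$.

For the upper bound, $\mu$ is not a point mass, so its min-entropy is a constant $b>0$. Take $r=\lceil\log((\log k)/b)\rceil$. Then $\varphi\le k^{1+\kappa-2\theta}=k^{-1+o(1)}$. By Theorem 4, **SSFT-V** succeeds with probability $1-o(1)$. It uses $(1+o(1))\binom nr\le n^{\log\log k+O(1)}$ queries. $\square$

**Proof of Theorem 2.** Note that $\lambda\le\log k\le d\log n$. For $\delta>0$ put $K=k/\delta$. Then $\log K\ge2^\lambda\to\infty$.

*Lower bound.* Let $\mu$ give mass $2^{-b}$ to each of $1$ and $-1$, and spread the remaining mass uniformly on $[2,3]$. For $b=1$ this is the Rademacher distribution. Apply Theorem 3 with $q=2$ and $r=\lfloor\lambda-\varepsilon\rfloor$. Here $2^r\le k$, $m\ge k/2^{r+1}$, and
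$$J\ge\Big(1-\frac{r\lceil\log k\rceil}n\Big)\binom nr=(1-o(1))\binom nr.$$
An algorithm with $Q<J$ queries and success probability $1-\delta$ must satisfy
$$m\,2^{-b2^r}\Big(1-\frac{Q+1}J\Big)\le-\ln(1-\delta)\le2\delta.$$
For $\delta=0$ this gives $Q+1\ge J$. For $\delta>0$ we have $2^r\le b2^r\le2^{-\varepsilon}\log K$, and hence
$$1-\frac{Q+1}J\le4(\log K)\,K^{2^{-\varepsilon}-1}=o(1).$$

*Upper bound.* Take $r=\lfloor\lambda+\varepsilon\rfloor$, so that $2^{r+1}>2^{\lambda+\varepsilon}$. If $2^\lambda=k$, then eventually $(1-\eta)2^{r+1}>k$, and **SSFT-V** never fails.

Otherwise $\delta>0$ and $b2^{r+1}>2^\varepsilon\log K$. With $c=(2^\varepsilon-1)/2$, we eventually have
$$\varphi\le k^{1+\kappa}K^{-\theta2^\varepsilon}\le\delta K^{1+\kappa-\theta2^\varepsilon}\le\delta K^{-c}.$$
Since $r\le\log\log K+\varepsilon$, the failure probability is at most $(r+2)\varphi\le\delta$ for large $\lambda$. $\square$

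**Proof of Corollary 1.** If $b$ is not $\Omega(\log k)$, then $\lambda\to\infty$ along a subsequence. On that subsequence the lower bound of Theorem 2 is superpolynomial.

Conversely, suppose $b\ge c\log k$ for a constant $c>0$. Choose a constant $r$ so large that $\sigma\le t$, $\kappa\le1$, $\theta\ge1/2$ and $2^r\ge2/c$. Since $b\ge1$,
$$\varphi\le k^22^{-b2^r}\le2^{-(2^r-2/c)}.$$
Increasing the constant $r$ makes the failure probability at most $1/3$, with $O(n^r)$ queries. $\square$

**Proof of Corollary 2.** Fix a witness $(A,X)$ and a list $\mathcal L$ compatible with $F(A,X)$. Viewed as equations in all coefficients, (5) and (6) are homogeneous. By (7), their rank is at least $(1-3\eta)2^{r+1}$. By Lemmas 2 and 4, every coefficient vector on which **SSFT-V** fails satisfies one of these finitely many systems.

For the converse, answer every query by zero. Some set $Y$ of size $r+1$ is never queried. For $a\in\mathbb R$, put $w(P)=a(-1)^{|Y\setminus P|}$ on the support $2^Y$. Then $s(Y)=a$, and $s$ vanishes elsewhere. All values of $a$ produce the same run, so the output is correct for at most one of them. $\square$
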